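# Low-Rank Dynamic Mode Decomposition: The Sharp Price of One-Step Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank dynamic mode decomposition (DMD) is meant to reproduce whole trajectories with a matrix of rank $k$, but its closed-form solution minimizes a one-step residual. This paper determines the cost of this substitution for snapshots generated by a non-expansive linear system. For trajectories of $\tau$ steps, the worst-case ratio between the squared trajectory error of low-rank DMD and that of the best matrix of rank $k$ is, up to absolute constants, $k^2\ln(1+\tau/k^2)$. When the last snapshots have negligible weight, the worst-case ratio drops to $(1+o(1))\,k\ln(\tau/k)$ as $\tau/k\to\infty$. The upper bounds do not involve the dimension, the number of trajectories, the conditioning of the data or any spectral gap. The lower bounds come from explicit constructions.

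**Keywords:** reduced models · dynamic mode decomposition · approximation ratio · proper orthogonal decomposition

## 1 Introduction

### 1.1 Context

Consider $N$ trajectories $\{x_t(\theta_i)\}_{t=1}^T$ of a dynamical system in $\mathbb R^n$, with $x_1(\theta_i)=\theta_i$. DMD [17, 19] approximates them by the iterates of a matrix $A$, and a constraint on the rank of $A$ makes this model cheap to run. The natural *target problem* is

$$
\inf_{\operatorname{rank}A\le k} J(A),\qquad J(A)=\sum_{i=1}^N\sum_{t=2}^T\|x_t(\theta_i)-A^{t-1}\theta_i\|_2^2 .\tag{1}
$$

Héas and Herzet [7] start from this objective and replace it by the *proxy*

$$
A_k^\star\in\operatorname*{arg\,min}_{\operatorname{rank}A\le k}\ \sum_{i=1}^N\sum_{t=2}^T\|x_t(\theta_i)-A\,x_{t-1}(\theta_i)\|_2^2 ,\tag{2}
$$

which they solve in closed form. Their error formula and their reconstruction experiments concern (2). The reduced model, however, is run by iterating $A_k^\star$, so that each residual is propagated to all later times. Optimality for (2) does not by itself tell how good $A_k^\star$ is for (1).

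### 1.2 Problem Statement and Contributions

Let $\tau=T-1$. We ask two questions.

1. By what factor can $J(A_k^\star)$ exceed the optimal value of (1)?
2. Does this factor improve if the trajectories are recorded until they die out?

Without an assumption on the dynamics, the factor is unbounded (Section 4.3). We consider linear systems which do not increase the Euclidean norm. They include conservative systems, dissipative systems and their non-normal combinations.

**Arbitrary records.** The worst-case factor is of order $k^2\ln(1+\tau/k^2)$, uniformly in $k$ and $\tau$ (Theorem 1). It grows linearly with the horizon up to $\tau\approx k^2$, and only logarithmically afterwards.

**Records with negligible last snapshots.** The worst-case factor is then asymptotic to $k\ln(\tau/k)$, with leading constant one (Theorem 2). The quadratic dependence on the rank in Theorem 1 is thus caused by the interruption of the record.

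Section 2 fixes the notations and Section 3 reviews known bounds. Section 4 states the results, and Section 5 describes the systems which show that they are sharp. The proofs of the theorems are given in the appendices.

## 2 Notations

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\dagger$ for the pseudo-inverse and $\preceq$ for the semidefinite order. The snapshots are arranged by time:

$$
y_t=\big(x_{t+1}(\theta_1)\cdots x_{t+1}(\theta_N)\big),\qquad X=(y_0\cdots y_{\tau-1}),\qquad Y=(y_1\cdots y_\tau).
$$

Thus $X,Y\in\mathbb R^{n\times m}$ with $m=N\tau$, and $J(A)=\sum_{t=1}^\tau\|y_t-A^ty_0\|_F^2$.

The data are *non-expansive* if $Y=FX$ for some $F$ with $\|F\|_2\le1$. The matrix $YX^\dagger=FXX^\dagger$ then has the same two properties, so the condition can be checked on the snapshots. Unless a system is specified, $F$ stands for $YX^\dagger$.

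Let $Y=\sum_j\sigma_ju_jv_j^\top$ be a singular value decomposition with $\sigma_1\ge\sigma_2\ge\cdots$, and set

$$
P=\sum_{j\le k}u_ju_j^\top,\qquad Q=I-P,\qquad \varepsilon_k^2=\sum_{j>k}\sigma_j^2 .
$$

In case of ties, our upper bounds hold for every choice of $P$.

By [7, Theorem 1], a solution of (2) is obtained by projecting $YX^\dagger$ onto the $k$ leading left singular vectors of $YX^\dagger X$. This is also the reduced-rank regression estimator [9]. For non-expansive data $YX^\dagger X=Y$, so this solution is

$$
A_k^\star=PF ,
$$

and its one-step cost is $\varepsilon_k^2$.

Let $J_k^{\rm opt}$ be the infimum in (1). If $\operatorname{rank}A\le k$, the matrix $(Ay_0\cdots A^\tau y_0)$ has rank at most $k$. The Eckart–Young theorem therefore gives

$$
\varepsilon_k^2\le J_k^{\rm opt}\le J(A_k^\star).\tag{3}
$$

Our object of study is

$$
\varrho(k,\tau)=\sup\ J(A_k^\star)/J_k^{\rm opt},
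$$

where the supremum runs over all $n$, all $N$ and all non-expansive data with $\varepsilon_k>0$.

Finally, let $\Delta\in\mathbb R^{m\times m}$ be the block shift defined by $(r_1\cdots r_\tau)\Delta^\top=(0\ r_1\cdots r_{\tau-1})$, and let

$$
\mathcal E(\mathbf r)=\sum_{j=0}^{\tau-1}(PF)^j\,\mathbf r\,(\Delta^\top)^j,\qquad \mathbf r\in\mathbb R^{n\times m}.
$$

The map $\mathcal E$ is the inverse of $E\mapsto E-PFE\Delta^\top$. The blocks of $\mathcal E(\mathbf r)$ satisfy $E_t=r_t+PFE_{t-1}$, with $E_0=0$.

## 3 State-of-the-Art Error Bounds

**Accumulation of one-step errors.** The closest earlier result is [8, inequality (30)]. It bounds the trajectory error by a multiple of the one-step error, for matrices of bounded norm. For non-expansive data, summing the residuals with the triangle inequality gives a factor of order $\tau^2$. The following elementary observation improves this to $\tau$.

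**Lemma 1.** *For non-expansive data, $J(PF)=\|\mathcal E(QY)\|_F^2$. Moreover, $\|\mathcal E(Q\mathbf r)\|_F^2\le\tau\|Q\mathbf r\|_F^2$ for every $\mathbf r$. In particular, $J(A_k^\star)\le\tau\varepsilon_k^2$.*

Indeed, $E_t=y_t-(PF)^ty_0$ satisfies $E_t=Qy_t+PFE_{t-1}$. For any input $Qr_t$, the two terms of this recursion are orthogonal, so $\|E_t\|_F^2\le\|Qr_t\|_F^2+\|E_{t-1}\|_F^2$.

The analyses of DMD in [13, 14] also propagate local errors, and do not compare the result with the best model of rank $k$. One-step and multi-step predictors are compared from a statistical viewpoint in [18]. Optimized DMD [1, 3] fits whole trajectories by iterative non-convex optimization.

**Bounds for proper orthogonal decomposition (POD).** The matrix $PF$ defines a Galerkin model on a POD basis. Classical estimates for such models use difference quotients, stronger norms of the modes, or smoothness in time [5, 11, 12]. None of this information is assumed here.

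**Bounds for balanced truncation.** For a stable non-expansive system on an infinite horizon, POD projection is a balanced truncation for the output $(I-F^\top F)^{1/2}x$; see [16] for this kind of correspondence. The bound by twice the sum of the neglected singular values [4, 6] controls that output, rather than the state. Time-limited bounds contain additional terms which depend on the system at the final time [15].

To our knowledge, these works give neither a bound on $\varrho(k,\tau)$ which is sublinear in $\tau$ nor a lower bound on its growth.

## 4 Trajectory Error of the Closed-Form Solution

### 4.1 Arbitrary Records

The following theorem answers the first question. The upper bounds are proved in Appendix A and the lower bound in Appendix D.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $k,\tau\ge1$,*

$$
c\,k^2\ln\Big(1+\frac{\tau}{k^2}\Big)\le\varrho(k,\tau)\le C\,k^2\ln\Big(1+\frac{\tau}{k^2}\Big).\tag{4}
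$$

*Moreover, all non-expansive data satisfy*

$$
J(A_k^\star)\le Ck^2\min\Big\{\varepsilon_k^2\ln\Big(1+\frac\tau{k^2}\Big),\ \Big(\sum_{j>k}\sigma_j\Big)^2\Big\}.\tag{5}
$$

Thus the algorithm of [7], without modification, is an approximation algorithm for the target problem, and (4) gives the exact order of its ratio. By (5), the trajectory error can be bounded from the singular values which the algorithm already computes. If the neglected singular values decay geometrically at a fixed rate, the ratio is $O(k^2)$ on every horizon.

The proof has two steps. We first replace the truncation by a Tikhonov filter, for which the propagated residual has a bound independent of $\tau$. This step uses the displacement structure of the inverse Gram matrix, in the spirit of the Gohberg–Semencul formula [10]. We then recover the true residual as a derivative with respect to the filter parameter. The logarithm comes from a variant of Bernstein's inequality for rational functions [2, Chapter 7].

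### 4.2 Records with Negligible Last Snapshots

Set $y_{\tau+1}=Fy_\tau$. The *terminal weight* of the data is the least $L\ge0$ such that

$$
y_{\tau+1}y_{\tau+1}^\top\preceq\frac L\tau\,YY^\top .\tag{6}
$$

It compares the extrapolated snapshots with the average recorded ones. It is finite and computable, since $y_{\tau+1}=YX^\dagger y_\tau$ has its columns in the range of $Y$.

We have $L=0$ if $y_\tau=0$. For a fixed asymptotically stable system and fixed initial conditions, $L\to0$ as $\tau\to\infty$, because $y_{\tau+1}$ decays exponentially. For isotropic initial conditions, $y_0y_0^\top=I$, the matrices $y_ty_t^\top=F^t(F^t)^\top$ decrease with $t$, so $L\le1$ on every horizon.

The next theorem is proved in Appendices B and C.

**Theorem 2.** *Let $k\le\tau$. Non-expansive data of terminal weight $L$ satisfy*

$$
J(A_k^\star)\le\Big[1+k\Big(1+\sqrt{e^{L}\ln(\tau/k)}\Big)^2\Big]\varepsilon_k^2 .\tag{7}
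$$

*Conversely, let $\delta>0$. Whenever $\tau/k$ exceeds a number depending only on $\delta$, there are non-expansive data with $L\le\delta$, $\varepsilon_k>0$ and*

$$
J(A_k^\star)\ge(1-\delta)\,k\ln(\tau/k)\,J_k^{\rm opt}.\tag{8}
$$

Hence, as $L\to0$ and $\tau/k\to\infty$, the worst-case ratio is $(1+o(1))k\ln(\tau/k)$. For isotropic initial conditions, the ratio is $O(k\ln(e\tau/k))$ even if the system does not decay.

### 4.3 Scope of the Results

The proofs of (5) and (7) use only $Y=FX$, $\|F\|_2\le1$ and, for (7), inequality (6). They therefore also apply to the POD–Galerkin model $PF$ built from the true system matrix.

Non-expansiveness cannot be replaced by a condition on the eigenvalues. Take $k=1$ and the single trajectory $e_1,e_2,Re_3$ in $\mathbb R^3$, with $R>1$. It is generated by a nilpotent matrix. Here $A_1^\star=Re_3e_2^\top$ and $J(A_1^\star)=1+R^2$, whereas $J\big(e_3(e_1+Re_3)^\top\big)=2$.

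The results concern noise-free snapshots on the recorded window. The constants in Theorem 1 have not been optimized and are far apart.

## 5 Worst-Case Systems

### 5.1 A Delay Line Feeding a Filter

Let $S$ be an invertible real matrix and $b$ a real vector such that $SS^\top+bb^\top=I$. On states $(v,\xi)$ with $\xi=(\xi_0,\dots,\xi_M)$, define

$$
F_{\rm d}(v,\xi)=\big(Sv+b\xi_0,\ (\xi_1,\dots,\xi_M,0)\big),\qquad
\hat A(v,\xi)=\Big(Sv+\sum_{s=0}^MS^{-s}b\,\xi_s,\ 0\Big).
$$

The non-zero rows of $F_{\rm d}$ are orthonormal, so $\|F_{\rm d}\|_2\le1$. The competitor $\hat A$ has the same rank as $S$, and it is exact on trajectories starting with $\xi=0$.

Consider an initial condition $\theta=(v_0,(0,w_1,\dots,w_M))$, and put $w_s=0$ for $s>M$. For $t\ge1$,

$$
F_{\rm d}^t\theta-\hat A^t\theta=\big(-d_t,\ (w_t,\dots,w_{t+M})\big),\qquad d_t=\sum_{s=t}^MS^{t-1-s}b\,w_s .\tag{9}
$$

Suppose that $0\le w_s\le\alpha/s$. Since $\sum_{t\le M}(\sum_{s=t}^M1/s)^2=\sum_{s,s'\le M}1/\max(s,s')\le2M$, we get

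$$
\sum_{t\ge1}\|F_{\rm d}^t\theta-\hat A^t\theta\|_2^2\le\sum_ss\,w_s^2+2M\alpha^2\|b\|_2^2\|S^{-1}\|_2^{2M}.\tag{10}
$$

### 5.2 Two Settings

Both constructions contain strong modes whose amplitude $R$ tends to infinity. These modes force the choice of most or all of $P$.

- *Setting i)* (Appendix C). The filter has $k$ strong modes and $w_s=1/s$. Low-rank DMD discards the delay line, and misses a response of energy about $k\ln^2M$. The competitor injects the content of the line in advance and pays about $\ln M$.
- *Setting ii)* (Appendix D). The filter has a single mode, damped at a rate of order $k/\tau$. The delay line tilts the corresponding singular vector just enough to cancel this damping in $A_k^\star$. Another trajectory drives the resulting spurious mode at resonance.

In both settings $\tau\ge n$ and $\operatorname{rank}Y$ exceeds the rank of the model. By the Cayley–Hamilton theorem, the range of $X$ is then invariant under the system matrix $F$. It contains the ranges of $y_0$, $Y$ and $P$, and $YX^\dagger$ coincides with $F$ on it. We may therefore use the system matrix to compute $J(A_k^\star)$ and $L$.

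## 6 Conclusion

For non-expansive linear dynamics, the one-step solution of low-rank DMD solves the trajectory problem within a factor of order $k^2\ln(1+\tau/k^2)$, and this order cannot be improved. If the last snapshots have negligible weight, the sharp factor is asymptotically $k\ln(\tau/k)$. At fixed rank, the accumulation of one-step errors thus costs exactly a logarithm of the horizon. Extensions to noisy or non-linear data remain open.

## Appendix A: Proof of the Upper Bounds in Theorem 1

Symbols introduced in an appendix are local to it. Here we write $A=PF$.

**Lemma 2.** *For every real $s$,*

$$
\big\|\mathcal E\big(sQY(I+s^2Y^\top Y)^{-1}\big)\big\|_F\le3k(1+s^2\varepsilon_k^2).
$$

*Proof.* Multiplying the data by $s\ne0$ changes neither $F$ nor $P$, so we may take $s=1$. Set

$$
W=(I+Y^\top Y)^{-1},\qquad G=YWY^\top,\qquad d=\operatorname{tr}G=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\le k+\varepsilon_k^2 .
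$$

Then $0\preceq G\preceq I$ and $G$ commutes with $P$. Also $\operatorname{tr}W=m-d$ and $\|YW\|_F^2\le d$.

*Step 1: two positive matrices.* Let $Y_+=(y_1\cdots y_\tau\ Fy_\tau)$ and $K=I+Y_+^\top Y_+$. Define the $(m+N)\times m$ matrices $\iota_0=\binom{I_m}{0}$ and $\iota_1=\binom{0}{I_m}$. They satisfy $Y_+\iota_0=Y$, $Y_+\iota_1=FY$ and $\iota_0^\top\iota_1=\Delta$. Put

$$
\Omega_i=K^{-1}-\iota_iW\iota_i^\top,\qquad i=0,1 .
$$

We have $K^{-1}\succeq\iota_i(\iota_i^\top K\iota_i)^{-1}\iota_i^\top$, because the right-hand side becomes an orthogonal projector when multiplied by $K^{1/2}$ on both sides. Furthermore,

$$
\iota_0^\top K\iota_0=W^{-1},\qquad \iota_1^\top K\iota_1=I+Y^\top F^\top FY\preceq W^{-1}.
$$

Hence $\Omega_0,\Omega_1\succeq0$. Their difference $\Omega=\Omega_1-\Omega_0=\iota_0W\iota_0^\top-\iota_1W\iota_1^\top$ satisfies

$$
Y_+\Omega\iota_0=YW-FYW\Delta^\top,\quad Y_+\Omega Y_+^\top=G-FGF^\top,\quad \iota_0^\top\Omega\iota_0=W-\Delta W\Delta^\top.\tag{11}
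$$

*Step 2: splitting the error.* The first identity in (11) gives $YW-AYW\Delta^\top=QYW+PY_+\Omega\iota_0$. Applying $\mathcal E$ yields

$$
\mathcal E(QYW)=YW-\Xi_1+\Xi_0,\qquad \Xi_i=\sum_{j=0}^{\tau-1}A^jPY_+\Omega_i\iota_0(\Delta^\top)^j .
$$

The matrix $\Xi_i$ is the product of the block row $(A^jPY_+\Omega_i^{1/2})_j$ and the block column $(\Omega_i^{1/2}\iota_0(\Delta^\top)^j)_j$. Therefore $\|\Xi_i\|_F\le\sqrt{\alpha_i\beta_i}\le(\alpha_i+\beta_i)/2$, where

$$
\alpha_i=\sum_{j=0}^{\tau-1}\operatorname{tr}\big(A^jPY_+\Omega_iY_+^\top P(A^j)^\top\big),\qquad
\beta_i=\Big\|\sum_{j=0}^{\tau-1}\Delta^j\iota_0^\top\Omega_i\iota_0(\Delta^\top)^j\Big\|_2 .
$$

Since $G\succeq PGP$, the second identity in (11) gives $PY_+\Omega Y_+^\top P\preceq PGP-A(PGP)A^\top$. Telescoping yields $\alpha_1\le\alpha_0+\operatorname{tr}(PGP)\le\alpha_0+k$. Similarly, the third identity and $\Delta^\tau=0$ give $\beta_1\le\beta_0+\|W\|_2\le\beta_0+1$.

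*Step 3: the inequality $\alpha_0+\beta_0\le d$.* For $1\le t\le\tau+1$, let $o_t$, $o'_t$ and $w_t$ be the traces of the $t$-th diagonal $N\times N$ blocks of $\Omega_0$, $\Omega_1$ and $W$, with $w_0=w_{\tau+1}=0$. Then $o_t-o'_t=w_{t-1}-w_t$ and $o'_t\ge0$. Summation by parts gives

$$
\sum_t(t-1)o_t\ge\sum_t(t-1)(w_{t-1}-w_t)=\operatorname{tr}W=m-d .
$$

Moreover $\operatorname{tr}(K\Omega_0)=(m+N)-m=N$, so $\operatorname{tr}(Y_+\Omega_0Y_+^\top)=N-\sum_to_t$. Using $\|A\|_2\le1$ for $\alpha_0$, and bounding $\beta_0$ by a trace, we find

$$
\alpha_0+\beta_0\le\tau\Big(N-\sum_to_t\Big)+\sum_t(\tau+1-t)o_t=m-\sum_t(t-1)o_t\le d .
$$

The three steps together give

$$
\|\mathcal E(QYW)\|_F\le\sqrt d+\frac{d+k+1}2+\frac d2\le\frac{3d+k+2}2\le3k(1+\varepsilon_k^2).\qquad\square
$$

**Lemma 3.** *Let $\varphi(s)=\sum_j\gamma_js/(1+\sigma_j^2s^2)$ be a finite sum with real $\gamma_j$, with $\sigma_j>0$ and $\sum_j\sigma_j^2=1$. Assume that $|\varphi(s)|\le1+s^2$ for real $s$, and that $\sum_j|\gamma_j|\le\Lambda$ with $\Lambda\ge e$. Then*

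$$
|\varphi'(0)|\le25\min\Big\{\sqrt{\ln\Lambda},\ \sum_j\sigma_j\Big\}.
$$

*Proof.* For $h\ge1$, let $\mathcal I=\{j:\sigma_j>1/(2h)\}$ and $B(s)=\prod_{j\in\mathcal I}\frac{1+i\sigma_js}{1-i\sigma_js}$.

In the strip $0\le\operatorname{Im}s\le h$, each factor of $B$ has modulus at most one, and $|1-i\sigma_js|\ge1$ for all $j$. For $j\notin\mathcal I$ we also have $|1+i\sigma_js|\ge1/2$. Thus $B\varphi$ is analytic in the strip, and

$$
|B(s)\varphi(s)|\le2|s|\Lambda\le\Lambda|1-is|^2 .
$$

The function $B(s)\varphi(s)(1-is)^{-2}\Lambda^{is/h}$ is therefore bounded in the strip, and has modulus at most one on both boundary lines. By the Phragmén–Lindelöf principle, it has modulus at most one throughout.

Now use $\varphi(\bar s)=\overline{\varphi(s)}$ and $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/2$. For $|s|=r\le1/2$ we obtain

$$
|\varphi(s)|\le(1+r)^2\exp\Big(\frac{r\ln\Lambda}h+3r\sum_{j\in\mathcal I}\sigma_j\Big).
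$$

Note that $\sum_{\mathcal I}\sigma_j\le2h\sum_j\sigma_j^2=2h$. With $h=\sqrt{\ln\Lambda}$ and $r=1/(7h)$, Cauchy's estimate gives $|\varphi'(0)|\le7h(8/7)^2e\le25h$. Letting instead $h\to\infty$, with $r=1/(7\sum_j\sigma_j)\le1/7$, gives the other bound. $\square$

*Proof of (5).* If $\varepsilon_k=0$, the error vanishes by Lemma 1. Otherwise, scale the data so that $\varepsilon_k=1$, and let $U=\mathcal E(QY)/\|\mathcal E(QY)\|_F$. For $j>k$, set $\gamma_j=\sigma_j\langle U,\mathcal E(u_jv_j^\top)\rangle/(3k)$. The corresponding function is

$$
\varphi(s)=\frac1{3k}\big\langle U,\mathcal E\big(sQY(I+s^2Y^\top Y)^{-1}\big)\big\rangle .
$$

Lemma 2 gives $|\varphi(s)|\le1+s^2$. Lemma 1, applied to $\sum_{j>k}\pm\sigma_ju_jv_j^\top$ with suitable signs, gives $\sum_j|\gamma_j|\le\sqrt\tau/(3k)\le3+\tau/k^2$. Since $3k\varphi'(0)=J(A)^{1/2}$, Lemma 3 yields

$$
J(A)\le75^2k^2\min\Big\{\ln(3+\tau/k^2),\ \Big(\sum_{j>k}\sigma_j\Big)^2\Big\}.
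$$

If $\tau\ge k^2$, we have $\ln(3+\tau/k^2)\le2\ln(1+\tau/k^2)$. If $\tau<k^2$, Lemma 1 gives $J(A)\le\tau\le2k^2\ln(1+\tau/k^2)$. This proves (5), and the upper bound in (4) follows from (3). $\square$

## Appendix B: Proof of the Upper Bound in Theorem 2

We interpolate between the reduced and the full dynamics with $D_\zeta=P+\zeta Q$. For $|z|<1$ and $|\zeta|\le1$, let $\mathcal R=(I-zFD_\zeta)^{-1}$ and

$$
f(z,\zeta)=zP\mathcal Ry_1=\sum_{t\ge1}z^tP(D_\zeta F)^ty_0 .
$$

Then $\partial_\zeta f=\alpha\beta$, with

$$
\alpha=zP\mathcal RFQ=\sum_{i\ge0}\alpha_i(z)\zeta^i,\qquad\beta=zQ\mathcal Ry_1=\sum_{j\ge0}\beta_j(z)\zeta^j .
$$

Fix $r>0$ with $r^2(1+L/\tau)<1$.

*Step 1: if $|z|=r$, then $\sum_j\|\beta_j(z)\|_F^2\le\varepsilon_k^2$.* Let $H=YY^\top$, $|\zeta|=1$ and $U=zFD_\zeta$. The matrix $D_\zeta$ is unitary and commutes with $H$. Hence, by (6),

$$
UHU^*=r^2\big(H-y_1y_1^\top+y_{\tau+1}y_{\tau+1}^\top\big)\preceq H-r^2y_1y_1^\top .
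$$

Since $\mathcal RU=\mathcal R-I$, it follows that

$$
\beta\beta^*\preceq Q\mathcal R(H-UHU^*)\mathcal R^*Q=Q(\mathcal RH+H\mathcal R^*-H)Q .
$$

Take traces and average over $|\zeta|=1$. The mean of $\mathcal R$ is $(I-zFP)^{-1}$, and $(I-zFP)^{-1}Q=Q$. The right-hand side therefore has mean trace $\operatorname{tr}(QH)=\varepsilon_k^2$. Parseval's identity proves the claim.

*Step 2: for $(\gamma_i)_{i\ge0}\in\ell^2$, the mean of $\|\sum_i\gamma_i\alpha_i(z)\|_F^2$ over $|z|=r$ is at most $k\sum_i|\gamma_i|^2$.* Write $P(FD_\zeta)^t=\sum_iC_{t,i}\zeta^i$, and set $B_{t,j}=\sum_i\gamma_{i+j}C_{t,i}$ for $j\ge0$. Then

$$
B_{0,j}=\gamma_jP,\qquad B_{t+1,j}=B_{t,j}FP+B_{t,j+1}FQ .
$$

The last two terms are orthogonal, so

$$
\sum_j\|B_{t+1,j}\|_F^2+\|B_{t,0}FQ\|_F^2=\sum_j\|B_{t,j}F\|_F^2\le\sum_j\|B_{t,j}\|_F^2 .
$$

Summing over $t$ gives $\sum_t\|B_{t,0}FQ\|_F^2\le k\sum_j|\gamma_j|^2$. The claim follows because $\sum_i\gamma_i\alpha_i(z)=\sum_{t\ge0}z^{t+1}B_{t,0}FQ$.

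*Step 3: from $\zeta=0$ to $\zeta=\rho$.* Let $\rho=1-k/\tau$. Integration in $\zeta$ gives

$$
f(z,\rho)-f(z,0)=\sum_j\Big(\sum_i\frac{\rho^{i+j+1}}{i+j+1}\,\alpha_i(z)\Big)\beta_j(z).
$$

Apply the Cauchy–Schwarz inequality in $j$, then Steps 1 and 2. The mean squared norm of this difference over $|z|=r$ is at most

$$
k\varepsilon_k^2\sum_{i,j\ge0}\frac{\rho^{2(i+j+1)}}{(i+j+1)^2}=k\varepsilon_k^2\ln\frac1{1-\rho^2}\le k\varepsilon_k^2\ln\frac\tau k .
$$

Use Parseval's identity in $z$ and let $r^{-2}$ decrease to $1+L/\tau$. Since $(1+L/\tau)^\tau\le e^L$, we obtain

$$
\sum_{t=1}^\tau\|P(D_\rho F)^ty_0-(PF)^ty_0\|_F^2\le e^Lk\varepsilon_k^2\ln(\tau/k).\tag{12}
$$

*Step 4: from $\zeta=\rho$ to $\zeta=1$.* The difference $d_t=y_t-(D_\rho F)^ty_0$ satisfies $d_0=0$ and

$$
d_t=PFd_{t-1}+\big(\rho QFd_{t-1}+(1-\rho)Qy_t\big).
$$

By orthogonality and convexity, $\|d_t\|_F^2\le\|d_{t-1}\|_F^2+(1-\rho)\|Qy_t\|_F^2$. Hence $\sum_{t\le\tau}\|d_t\|_F^2\le\tau(1-\rho)\varepsilon_k^2=k\varepsilon_k^2$.

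Finally, $J(PF)=\varepsilon_k^2+\sum_{t=1}^\tau\|Py_t-(PF)^ty_0\|_F^2$. The triangle inequality, (12) and Step 4 give (7). $\square$

## Appendix C: Proof of the Lower Bound in Theorem 2

Let $l=\ln(\tau/k)$, $p=\lfloor\tau/l\rfloor$ and $M=\lfloor\tau/(kl^2)\rfloor$. The symbol $o(1)$ refers to $\tau/k\to\infty$, uniformly in $k$. We have

$$
\frac{kM}p=o(1),\qquad\frac p\tau=o(1),\qquad\frac{k+M+1}\tau=o(1),\qquad h:=\sum_{s=1}^M\frac1s=(1+o(1))\,l .
$$

*The filter.* The numbers $\lambda_j=(1-1/p)e^{i\pi(2j-k-1)/p}$, $1\le j\le k$, are distinct and form a set closed under conjugation. Take a real controllable pair with these eigenvalues, for instance in companion form. Choose coordinates in which its controllability Gramian is the identity. The resulting pair $(S,b)$ satisfies $SS^\top+bb^\top=I$.

All the $\lambda_j^p$ are equal, so $S^p=\pm(1-1/p)^pI$ and $\|S^t\|_2\le e^{-\lfloor t/p\rfloor}$. Taking determinants gives

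$$
\|S^{-1}\|_2^{-2}=1-\|b\|_2^2=(1-1/p)^{2k}.
$$

In particular, $M\|b\|_2^2=o(1)$ and $\|S^{-1}\|_2^{2M}=1+o(1)$.

*The data.* Run $F_{\rm d}$ from the $k$ states $(Re_j,0)$ and from $\theta=(0,(0,1,\tfrac12,\dots,\tfrac1M))$. Then $\operatorname{rank}Y>k$. By (10), for every $R$,

$$
J_k^{\rm opt}\le J(\hat A)\le h+o(1).
$$

*The error of $A_k^\star$.* Let $H_S=\sum_{t=1}^\tau S^t(S^t)^\top\succ0$. As $R\to\infty$, $R^{-2}YY^\top\to\operatorname{diag}(H_S,0)$. Hence $P\to\operatorname{diag}(I_k,0)$ and $PF_{\rm d}\theta\to0$. In the limit, the whole trajectory of $\theta$ is lost.

For $t>M$, the first component of $F_{\rm d}^t\theta$ is $w(S)S^{t-1-M}b$, where $w(\lambda)=\sum_{s=1}^M\lambda^{M-s}/s$. Since $\sum_{j<t}S^jbb^\top(S^j)^\top=I-S^t(S^t)^\top$, we get

$$
\liminf_{R\to\infty}J(A_k^\star)\ge\big(1-\|S^{\tau-M}\|_2^2\big)\|w(S)\|_F^2\ge(1-o(1))\sum_j|w(\lambda_j)|^2=(1-o(1))\,kh^2 .
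$$

The second inequality is Schur's inequality. The last step uses $|1-\lambda_j^s|\le5kM/p$ for $0\le s\le M$.

*The terminal weight.* We have $YY^\top\succeq\operatorname{diag}(R^2H_S,0)$, and the delay line is empty at time $\tau+1$. For $1\le t\le\lceil\tau/2\rceil$,

$$
S^{\tau+1}(S^{\tau+1})^\top\preceq\|S^{\lfloor\tau/2\rfloor}\|_2^2\,S^t(S^t)^\top .
$$

Averaging over these $t$ gives $\limsup_{R\to\infty}L\le2\|S^{\lfloor\tau/2\rfloor}\|_2^2=o(1)$. Taking $R$ large proves (8). $\square$

## Appendix D: Proof of the Lower Bound in Theorem 1

### D.1 Two Lemmas

Write $\ell_\lambda=(\lambda^{t-1})_{t=1}^\tau$ and $\omega=e^{2\pi i/\tau}$. Frequencies $j$ are integers in $(-\tau/2,\tau/2]$. The vectors $\ell_{\omega^j}/\sqrt\tau$ form an orthonormal basis of $\mathbb C^\tau$. For $1/4\le\lambda<1$,

$$
\ell_\lambda=\frac1\tau\sum_j\frac{1-\lambda^\tau}{1-\lambda\omega^{-j}}\,\ell_{\omega^j},\qquad|1-\lambda\omega^{-j}|\ge\frac{|1-\omega^j|}2\ge\frac{2|j|}\tau .\tag{13}
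$$

The first lemma shows that a damped mode can look partly constant once $O(q)$ other modes are projected out.

**Lemma 4.** *Let $q\ge1$ be an integer and $\tau\ge8q$. There exist $\lambda\in[1-2q/\tau,1-q/\tau]$ and a set $\mathcal S_1$ of at most $5q$ non-zero points of the closed unit disc, closed under conjugation, with the following property. The component of $\ell_\lambda$ orthogonal to $\operatorname{span}\{\ell_\mu:\mu\in\mathcal S_1\}$ is a non-zero multiple of a real unit vector $g$ satisfying $(\sum_tg_t)^2\ge0.3\,\tau$.*

*Proof.* Fix distinct $\lambda_1,\dots,\lambda_{q+1}$ in the stated interval. For $0\le p\le q+1$, let $V_p$ be spanned by the $\ell_{\omega^j}$ with $1\le|j|\le2q$ and by $\ell_{\lambda_1},\dots,\ell_{\lambda_p}$. Let $\mathcal H_p$ be spanned by the functions $1/(1-\lambda_iz)$, $i\le p$. By (13),

$$
\operatorname{dist}(\ell_1/\sqrt\tau,V_p)^2=\min_{f\in\mathcal H_p}\Big(|1-f(1)|^2+\sum_{|j|>2q}|f(\omega^{-j})|^2\Big)=\frac1{1+\kappa_p},
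$$

where $\kappa_0=0$ and, for $p\ge1$,

$$
\kappa_p=\max_{0\ne f\in\mathcal H_p}\frac{|f(1)|^2}{\sum_{|j|>2q}|f(\omega^{-j})|^2}.
$$

The denominator is positive because $f$ has at most $q$ zeros.

Inequality (13) gives $\kappa_1\ge1/q$. If $f\in\mathcal H_p$, then $f/(1-\lambda_{p+1}z)\in\mathcal H_{p+1}$. The divisor has modulus at most $2q/\tau$ at $z=1$, and at least $4q/\tau$ at $z=\omega^{-j}$ for $|j|>2q$. Hence $\kappa_{p+1}\ge4\kappa_p$, and $\kappa_{q+1}>1$.

Choose $p\le q$ with $\kappa_p\le1<\kappa_{p+1}$. Take $\lambda=\lambda_{p+1}$, and let $\mathcal S_1$ be the set of points defining $V_p$. By Pythagoras' theorem,

$$
\frac1\tau\Big(\sum_tg_t\Big)^2=\frac1{1+\kappa_p}-\frac1{1+\kappa_{p+1}}\ge\min_{0\le\kappa\le1}\Big(\frac1{1+\kappa}-\frac1{1+\max(1,4\kappa)}\Big)=\frac3{10}.\qquad\square
$$

The second lemma describes the effect of strong modes on the truncation.

**Lemma 5.** *Let $Y=\binom{RY_{\rm s}}{Y_{\rm w}}$, where $Y_{\rm s}$ has full row rank $k_0-1$, and let $Z=Y_{\rm w}(I-Y_{\rm s}^\dagger Y_{\rm s})$. Suppose that the largest eigenvalue of $ZZ^\top$ is simple, with unit eigenvector $u$. Then the truncation at rank $k_0$ satisfies, as $R\to\infty$,*

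$$
P\to\operatorname{diag}(I,uu^\top),\qquad QY\to\binom{0}{(I-uu^\top)Z}.
$$

*Proof.* Write $Y=B_RZ_R$, with

$$
Z_R=\binom{RY_{\rm s}}Z,\qquad B_R=\begin{pmatrix}I&0\\Y_{\rm w}Y_{\rm s}^\dagger/R&I\end{pmatrix}\to I .
$$

The matrix $Z_RZ_R^\top$ is block diagonal, and $I+YY^\top=B_R(I+Z_RZ_R^\top+o(1))B_R^\top$. Since $\|(I+Z_RZ_R^\top)^{-1}\|_2\le1$, we have

$$
W_R:=(I+YY^\top)^{-1}=(I+o(1))(I+Z_RZ_R^\top)^{-1}B_R^{-1}.
$$

It follows that

$$
W_R\to\operatorname{diag}\big(0,(I+ZZ^\top)^{-1}\big),\qquad W_RY\to\binom0{(I+ZZ^\top)^{-1}Z}.
$$

The $k_0$ smallest eigenvalues of the first limit are separated from the others. Let $\chi$ be a continuous function which vanishes near the former and equals $1/x$ near the latter. For large $R$ we have $Q=\chi(W_R)W_R$, and both limits follow. $\square$

### D.2 The Data

Fix $\eta=10^{-4}$ and an integer $q\ge1$. Put $K=q/\eta^2$ and assume that $\tau\ge1000K^2$. Take $\lambda$, $\mathcal S_1$ and $g$ from Lemma 4, and let $\mathcal S_2=\{\omega^j:|j|\le K\}$.

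For $i=1,2$, let $F_i$ be a real normal matrix with simple spectrum $\mathcal S_i$, and let $\vartheta_i$ be a real cyclic vector of $F_i$. The rows of $(F_i\vartheta_i\cdots F_i^\tau\vartheta_i)$ then form a basis of $\operatorname{span}\{\ell_\mu:\mu\in\mathcal S_i\}$.

Use the system of Section 5.1 with the scalars $S=\lambda$ and $b=\sqrt{1-\lambda^2}$, and with

$$
M=\Big\lfloor\frac\tau{100K}\Big\rfloor,\qquad h=\sum_{s=1}^M\frac1{s+K},\qquad w_s=\frac{\eta}{b\,h\,(s+K)}\quad(1\le s\le M).
$$

These parameters satisfy

$$
b^2\le\frac{4q}\tau,\quad b^2M\le\frac{\eta^2}{25},\quad\lambda^{-M}\le2,\quad\sum_sw_s=\frac\eta b,\quad h\ge\ln\Big(1+\frac\tau{400K^2}\Big)\ge1 .\tag{14}
$$

The full system is $F=\operatorname{diag}(F_1,F_2,F_{\rm d})$, with the two initial conditions

$$
\theta_1=(R\vartheta_1,\ 0,\ v_0,\ 0),\qquad\theta_2=(0,\ R\vartheta_2,\ v_0',\ (0,w_1,\dots,w_M)).
$$

We choose $v_0'$ so that $\hat A(v_0',(0,w_1,\dots,w_M))=(1,0)$. The value of $v_0$ is fixed in Section D.3.

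The rank of the model is $k_0=|\mathcal S_1|+|\mathcal S_2|+1\le9K$, and $n=k_0+M+1\le\tau$. Apply (10) with $\alpha=\eta/(bh)$ to the competitor $\operatorname{diag}(F_1,F_2,\hat A)$. For all $R$ and $v_0$,

$$
J_{k_0}^{\rm opt}\le\alpha^2h+8b^2M\alpha^2\le\frac{2\eta^2}{b^2h}.\tag{15}
$$

Let $\Pi$ be the orthogonal projector onto the frequencies $|j|>K$. Let $\Gamma=(w_{j+t})_{0\le j\le M,\,1\le t\le\tau}$, and let $d=(d_t)_{t=1}^\tau$ be given by (9). The matrix $Z$ of Lemma 5, with its columns grouped by trajectory, is

$$
Z=\begin{pmatrix}a\,g^\top&z^\top\\0&\Gamma\Pi\end{pmatrix},\qquad z=\Pi(\ell_\lambda-d).
$$

The scalar $a$ can be given any value by the choice of $v_0$.

We now estimate $z$. Recall that $\operatorname{Re}\frac1{1-\zeta}\ge\frac12$ for $|\zeta|<1$, and note that $\lambda^\tau\le1/e$. By (13),

$$
(\Pi\ell_\lambda)_1\ge(1-e^{-1})\frac{\tau-2K-1}{2\tau}\ge0.3,\qquad 1-(\Pi\ell_\lambda)_1=((I-\Pi)\ell_\lambda)_1\ge0 .
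$$

Consecutive entries of $\ell_\lambda$ differ by at most $2q/\tau$. By (13), those of $(I-\Pi)\ell_\lambda$ differ by at most $2(2K+1)/\tau$. The sum of these bounds is at most $8K/\tau$, so $(\Pi\ell_\lambda)_t\in[0.22,1.08]$ for $t\le M$. Formula (13) also gives $\|\Pi\ell_\lambda\|_2^2\le\tau/(2K)$.

The entries of $I-\Pi$ have modulus at most $3K/\tau$. Hence

$$
\|\Pi f\|_\infty\le2\|f\|_\infty\quad\text{for every }f\text{ supported in }\{1,\dots,M\}.\tag{16}
$$

The vector $d$ has this support, and $\|d\|_\infty\le2\eta$ by (14). We conclude that

$$
0.21\le z_t\le1.09\quad(t\le M),\qquad\|z\|_2^2\le\frac{2\tau}K\le\frac{8\eta^2}{b^2}.\tag{17}
$$

### D.3 Cancelling the Damping

The matrix $\Gamma$ has non-negative entries, and its row and column sums are at most $\eta/b$. In particular $\|\Gamma\|_2\le\eta/b$. Its columns vanish for $t>M$.

For $\mu\ge\mu_0:=\eta/(10b^2)$ we have $(\eta/b)^2/\mu\le10\eta$. The equation

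$$
x=z+\mu^{-1}\Pi\Gamma^\top\Gamma x\tag{18}
$$

therefore has a unique solution. It depends continuously on $\mu$, and $\|x\|_2\le2\|z\|_2$. By (16), $\|x-z\|_\infty\le20\eta\max_{t\le M}|x_t|$. Together with (17), this gives

$$
1/5\le x_t\le6/5\qquad(t\le M).
$$

Set $\psi=\Gamma x/\mu$, with entries $\psi_0,\dots,\psi_M$. Then $\psi_M=0$ and

$$
\frac\eta{5b\mu}\le\psi_0\le\frac{6\eta}{5b\mu}.
$$

Thus $\psi_0\ge2b$ at $\mu=\mu_0$, and $\psi_0\to0$ as $\mu\to\infty$. We fix $\mu\ge\mu_0$ such that $\psi_0=b$. This implies $1/\mu\le5b^2/\eta$. As $(w_s)_{s\ge1}$ is non-increasing,

$$
0\le\psi_j\le6b,\qquad|\psi_j-\psi_{j+1}|\le\frac{6w_{j+1}}{5\mu}\le\frac{6b}{j+1+K}.\tag{19}
$$

In particular, $\|\psi\|_2^2\le36b^2M\le1$.

By (17), $|z^\top x|\le16\eta^2/b^2\le\mu/2$. We may therefore choose $v_0$ so that

$$
a^2=\mu-z^\top x\ge\frac\eta{20b^2}.\tag{20}
$$

Equations (18) and (20), with $\Pi z=z$, give

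$$
ZZ^\top\binom1\psi=\binom{a^2+z^\top(z+\Pi\Gamma^\top\psi)}{\Gamma(z+\Pi\Gamma^\top\psi)}=\binom{a^2+z^\top x}{\Gamma x}=\mu\binom1\psi .
$$

By interlacing, the second eigenvalue of $ZZ^\top$ is at most $\|\Gamma\|_2^2<\mu$. Lemma 5 thus applies with $u=u_0(1,\psi)$, where $u_0^2=1/(1+\|\psi\|_2^2)\ge1/2$. Since $a\ne0$ and $\Gamma\Pi\ne0$, we also have $\operatorname{rank}Z\ge2$, so $\varepsilon_{k_0}>0$.

Let $\nu=u^\top F_{\rm d}u$. Using $\psi_0=b$, $\psi_M=0$ and $b^2=1-\lambda^2$, we compute

$$
\frac{1-\nu}{u_0^2}=1-\lambda-b\psi_0+\|\psi\|_2^2-\sum_{j<M}\psi_j\psi_{j+1}=\frac{(1-\lambda)^2}2+\frac12\sum_{j<M}(\psi_j-\psi_{j+1})^2 .
$$

By (19), the right-hand side is at most $2q^2/\tau^2+18b^2/K\le1/(10\tau)$. Consequently,

$$
0.9\le\nu^j\le1\quad(0\le j\le\tau),\qquad\nu-\lambda\ge\frac q{2\tau}.\tag{21}
$$

### D.4 The Resonance

Let $e=(1,0)$ in the state space of $F_{\rm d}$, so that $F_{\rm d}e=\lambda e$. By Lemmas 1 and 5, the error on the first trajectory converges, as $R\to\infty$, to a sequence in this space satisfying

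$$
E_t=a\,g_t(I-uu^\top)e+uu^\top F_{\rm d}E_{t-1},\qquad E_0=0 .
$$

Hence $u^\top E_1=0$ and $u^\top E_t=\nu\,u^\top E_{t-1}+a\,u_0(\lambda-\nu)g_{t-1}$ for $t\ge2$. That is,

$$
u^\top E_t=a\,u_0(\lambda-\nu)\sum_{s<t}\nu^{t-1-s}g_s .
$$

Consider the last $\lfloor\tau/25\rfloor\ge\tau/30$ values of $t$. By (21) and the Cauchy–Schwarz inequality, the sum differs from $\sum_{s\le\tau}g_s$ by at most $\sqrt{\tau/100+\tau/25}$. By Lemma 4, its modulus is therefore at least $0.3\sqrt\tau$. It follows that

$$
\liminf_{R\to\infty}J(A_{k_0}^\star)\ge\frac\tau{30}\cdot\frac{a^2}2\cdot\frac{q^2}{4\tau^2}\cdot0.09\,\tau\ge\frac{a^2q^2}{3000}.
$$

With (14), (15) and (20), we obtain an absolute constant $c_1>0$ such that

$$
\varrho(k_0,\tau)\ge c_1q^2\ln\Big(1+\frac\tau{400K^2}\Big).\tag{22}
$$

### D.5 Choice of the Parameters

The bound (22) holds for every rank $k\ge k_0$. To see this, append $k-k_0$ decoupled coordinates on which $F$ is the identity, each with its own trajectory of large amplitude. Low-rank DMD and the extended competitor reproduce these trajectories exactly, and their errors are unchanged.

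Given $k$ and $\tau$, let $k'=\min(k,\sqrt\tau)$ and $q=\lfloor\eta^2k'/32\rfloor$.

If $q\ge1$, then $K\le k'/32$, so $k_0\le9K\le k$ and $1000K^2\le\tau$. Moreover $q\ge\eta^2k'/64$. Thus (22) gives, for an absolute constant $c_2>0$,

$$
\varrho(k,\tau)\ge c_2\,k'^2\ln(1+\tau/k'^2)\ge c_2(\ln2)\,k^2\ln(1+\tau/k^2).
$$

If $q=0$, then $k'<32/\eta^2$. Fix a sufficiently large absolute constant $\tau_0$. For $\tau\le\tau_0$, the claim follows from $\varrho(k,\tau)\ge1$ and $k^2\ln(1+\tau/k^2)\le\tau_0$. For $\tau>\tau_0$, we have $k<32/\eta^2$, and (8) gives $\varrho(k,\tau)\ge\frac12k\ln(\tau/k)$, which is of the required order. This proves the lower bound in (4). $\square$
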